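# Why Can't We Predict the Election Outcome from Sampled Votes?

Claude

*Autonomous unpublished manuscript*

## Abstract

A poll sees only $k$ of the $n$ votes in an election. Micha and Shah proved that, when $n-k$ is odd and there are enough voters and alternatives, the ranking returned by a positional scoring rule other than plurality or veto cannot be predicted in the worst case by any positional scoring rule. Their argument treats two families of rules separately and divides into several cases. Is there one reason behind all of them?

We give a short proof that handles both families together and needs no auxiliary lemma. It applies whenever $n-k$ is odd and there are at least two voters and five alternatives. This range includes all the parameters covered by their two impossibility theorems.

## 1 Introduction

A voting rule turns the preferences of a whole electorate into a collective ranking. Often the ranking has to be forecast from only some of those preferences. Micha and Shah [2020] formalized this task: a target rule $f_1$ is applied to all $n$ votes, a predictor $f_2$ is applied to a sample of $k$ votes, and the prediction succeeds if every ranking returned by $f_2$ is also returned by $f_1$.

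Their main result is that, for most positional scoring rules and for odd $n-k$, there is an election in which every sample misleads every positional predictor. This can happen even if only one vote is missing. *What makes such an election unpredictable?*

The reason can be stated in a few words. Two equal blocs of voters disagree about two pairs of alternatives, and each bloc narrowly wins one of the two contests. A sample that favors either bloc loses the other bloc's contest, and parity prevents a balanced sample from succeeding. This mechanism is due to Micha and Shah. We implement it so that a single estimate suffices.

### Our Results

Theorem 1 shows that if there are $m \ge 5$ alternatives and $n \ge 2$ voters, and $n-k$ is odd, then every positional scoring rule other than plurality and veto has zero worst-case accuracy under every positional predictor. It contains both impossibility theorems of Micha and Shah (Corollary 1). It also lowers the requirement $m \ge 7$ of their first theorem to $m \ge 5$, and the requirement $n \ge 4$ of their second to $n \ge 2$.

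The simplification comes from two choices. First, we place the two contested pairs in the *interleaved* positions $(1, m-1)$ and $(2, m)$. The target rule separates both pairs of positions precisely when it is neither veto nor plurality, so the rules need not be divided into families. Second, when $n$ is even, we break each tie by one exchange with a fifth alternative ranked between the tied two. We then do not need to track which of the altered votes were sampled.

### Related Work

The closest work is that of Micha and Shah [2020], from which we take the model, the two opposed blocs, the two contested pairs, and the parity obstruction. For odd $n$, our profile is essentially theirs with the pairs moved from the nested positions $(1,m)$ and $(2,m-1)$. Their first theorem has a separate argument for each parity of $n$. For even $n$, it uses a lemma that locates two adjacent positions with a small score difference, which is where $m \ge 7$ is needed, followed by four cases according to which exceptional votes are sampled. Their second theorem is proved separately, in the full version, with profiles that they describe as more intricate. Our comparison is based on the proceedings version, and we know of no other proof of either theorem.

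Dey and Bhattacharyya [2015] bound the number of samples needed to find the winner when the margin of victory is a constant fraction of $n$. The elections constructed here have no such margin. Iceland, Kahng, and Saber [2024] study prediction from samples for ranked choice voting, which is not a positional scoring rule.

## 2 Preliminaries

We follow the notation of Micha and Shah [2020] and write $[t] = \{1,\dots,t\}$. Each of $n$ voters ranks $m$ alternatives, and the resulting *profile* is denoted $\vec\sigma_n$. A *sample* $\vec\pi_k$ consists of the votes of $k$ distinct voters.

A *scoring vector* $\vec s \in \mathbb{R}^m$ satisfies $s_1 \ge \dots \ge s_m$ and $s_1 > s_m$. Under $\vec s$, each vote gives $s_t$ points to the alternative in position $t$. The *positional scoring rule* $f_{\vec s}$ returns all rankings that list the alternatives in non-increasing order of total points. Let $\mathcal F$ be the set of these rules. The rule is *plurality* if $s_2 = s_m$, and *veto* if $s_1 = s_{m-1}$.

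The *lead* of $a$ over $b$ in a collection of votes is the total points of $a$ minus the total points of $b$. The lead is positive if and only if every ranking returned by the rule places $a$ above $b$.

The *worst-case accuracy* of predicting $f_1$ by $f_2$ is
$$\mathrm{acc}(f_1,f_2) = \min_{\vec\sigma_n}\ \Pr\big[f_2(\vec\pi_k) \subseteq f_1(\vec\sigma_n)\big],$$
where $\vec\pi_k$ is a uniformly random sample of $k$ votes from $\vec\sigma_n$.

## 3 Worst-Case Predictability

### Predicting a Rule Other Than Plurality or Veto

We construct a profile on which every sample of the relevant size fails. The conclusion therefore holds for any sampling distribution, not just the uniform one.

**Theorem 1.** *Let $n \ge 2$ and $m \ge 5$, and let $f_1 \in \mathcal F$ be neither plurality nor veto. There is a profile $\vec\sigma_n$ such that $f_2(\vec\pi_k) \not\subseteq f_1(\vec\sigma_n)$ for every $f_2 \in \mathcal F$, every $k \in [n-1]$ with $n-k$ odd, and every sample $\vec\pi_k$ of $\vec\sigma_n$. In particular, $\mathrm{acc}(f_1,f_2) = 0$ for all such $f_2$ and $k$.*

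*Proof.* Let $\vec r$ be the scoring vector of $f_1$. By assumption, $r_1 > r_{m-1}$ and $r_2 > r_m$. Fix five alternatives $a,b,c,d,e$ and consider the rankings below, in which any other alternatives fill positions $4,\dots,m-2$. The last two columns give the leads in one vote under an arbitrary scoring vector $\vec s$, where $\alpha = s_1 - s_{m-1} \ge 0$ and $\beta = s_2 - s_m \ge 0$.

| | Ranking | Lead of $a$ over $b$ | Lead of $c$ over $d$ |
|---|---|---|---|
| $\lambda$ | $a \succ d \succ e \succ \dots \succ b \succ c$ | $\alpha$ | $-\beta$ |
| $\rho$ | $b \succ c \succ e \succ \dots \succ a \succ d$ | $-\alpha$ | $\beta$ |
| $\tau$ | $a \succ c \succ e \succ \dots \succ b \succ d$ | $\alpha$ | $\beta$ |

**The profile.** Start with $\lfloor n/2 \rfloor$ *left* votes $\lambda$ and $\lfloor n/2 \rfloor$ *right* votes $\rho$. So far, $a$ ties with $b$ and $c$ ties with $d$. We break both ties.

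- If $n$ is odd, add one vote $\tau$.
- If $n$ is even, take one right vote and exchange $e$ with one of $b,a$ whose $\vec r$-points in that vote differ from those of $e$. This is possible because $r_1 > r_{m-1}$. Since $e$ lies between $b$ and $a$, the exchange keeps $b$ above $a$ but strictly narrows their gap under $\vec r$. It does not move $c$ or $d$. Likewise, using $r_2 > r_m$, narrow the gap between $d$ and $c$ in one left vote by exchanging one of them with $e$.

In either case, $a$ now has a positive lead over $b$ under $\vec r$, and so does $c$ over $d$.

**The sample.** Suppose that $f_{\vec s}(\vec\pi_k) \subseteq f_1(\vec\sigma_n)$. Then both leads are also positive in $\vec\pi_k$ under $\vec s$. Let $\vec\pi_k$ contain $x$ left votes and $y$ right votes, including any altered ones.

The lead of $a$ over $b$ in $\vec\pi_k$ is $(x-y)\alpha$, apart from the effect of at most one vote. For odd $n$, that vote is $\tau$, which adds $\alpha$. For even $n$, it is the altered right vote, which contributes at most $0$ in place of $-\alpha$. The same reasoning applies to $c$ and $d$ with left and right interchanged. Hence
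$$0 < (x-y+1)\,\alpha \qquad\text{and}\qquad 0 < (y-x+1)\,\beta .$$
Since $\alpha,\beta \ge 0$ and $x,y$ are integers, we get $x = y$.

If $n$ is even, then $k = 2x$ is even. If $n$ is odd, the sample must contain $\tau$, as otherwise $a$ ties with $b$, so $k = 2x+1$ is odd. Either way, $n-k$ is even. $\square$

### Predicting a Rule from $\mathcal F_1$ or $\mathcal F_2$

Micha and Shah state their results for two families. A rule with scoring vector $\vec r$ belongs to $\mathcal F_1$ if $r_2 > r_{m-1}$, and to $\mathcal F_2$ if $r_1 > r_2 = \dots = r_{m-1} > r_m$.

**Corollary 1** (Theorems 1 and 2 of Micha and Shah [2020]). *Let $k \in [n-1]$ with $n-k$ odd, and let $f_2 \in \mathcal F$. Then $\mathrm{acc}(f_1,f_2) = 0$ in each of the following cases:*

1. *$f_1 \in \mathcal F_1$, $n \ge 2$, and $m \ge 7$;*
2. *$f_1 \in \mathcal F_2$, $n \ge 4$, and $m \ge 5$.*

*Proof.* In both families, $r_1 > r_{m-1}$ and $r_2 > r_m$, so Theorem 1 applies. $\square$

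## 4 Discussion

The two excluded rules are real exceptions. Micha and Shah [2020, Proposition 1] show that plurality and veto each predict themselves with positive worst-case accuracy once $k \ge m(m-1)/2$. In our construction, each of these rules leaves one of the two contests permanently tied.

The alternative $e$ is used only when $n$ is even. For odd $n \ge 3$, deleting it from the three rankings proves Theorem 1 for $m = 4$ as well. Our argument does not address $m = 4$ with even $n$, or $m = 3$.

Like the original theorems, Theorem 1 requires $n-k$ to be odd. Omitting one unaltered vote from each bloc leaves both leads unchanged, so an impossibility result for even $n-k$ would need a further obstruction. For which even values of $n-k$ is the worst-case accuracy still zero?
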